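# A Short Proof of Soundness and Completeness for Probabilistic Termination Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Majumdar and Sathiyanarayana proved that a rule combining a supermartingale with a variant is sound, and complete relative to arithmetic, for almost-sure termination of programs with bounded probabilistic and demonic choice. We give a short, self-contained proof of this theorem. Both certificates are read off one computable sequence: the worst-case probability $q_n$ that the program is still running after $n$ steps. The supermartingale is the sum of a subsequence of the $q_n$, and the variant is the first time $q_n$ falls below a moving threshold. The proof uses no enumeration of states, escape probabilities, diagonal argument, or martingale convergence theorem. For the same programs, the same lemmas give soundness and relative completeness of the rule of McIver, Morgan, Kaminski and Katoen, and of the rule for definable lower bounds on the termination probability.

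## 1 Introduction

A probabilistic program is *almost-surely terminating* (AST) if it halts with probability 1 however its nondeterministic choices are made. A proof rule for AST asks for *certificates*: functions on program states whose conditions can be checked one step at a time. The rule is *sound* if only AST programs have certificates. It is *relatively complete* if every AST program has certificates that can be written in the assertion language, here first-order arithmetic.

The following is the main theorem of Majumdar and Sathiyanarayana [8].

**Theorem 1.1** ([8, Lemmas 3.2 and 3.4]). *For probabilistic control flow graphs over the rationals, with bounded probabilistic and demonic choice, the martingale rule (Rule 3.1 below) is sound and relatively complete for AST.*

We give a simpler proof for the same programs, rule and assertion language. In particular, transition probabilities may depend on the state and may be arbitrarily small.

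***Qualitative Termination.*** The rule asks for a supermartingale $V$ and a variant $U$. On each sublevel set of $V$, the variant must be bounded and must decrease with probability bounded away from zero. The proof in [8] obtains these bounds by making the sublevel sets finite. It enumerates the reachable states, shows that the probability of ever reaching a state of large index tends to zero uniformly over schedulers, and sums these probabilities along a diagonal sequence.

Finite sublevel sets turn out to be unnecessary. Let $q_n(\sigma)$ be the largest probability that a run from $\sigma$ has not terminated after $n$ steps. Choose $n_j$ with $q_{n_j}\le 2^{-j}$ at the initial state alone, and put

$$V=\sum_{j\ge0}q_{n_j},\qquad U=\min\{n : q_n<\tfrac12+2^{-n-1}\},\qquad \mathsf{Inv}=\{V<\infty\}.$$

This is the whole certificate. A bound on $V$ gives a time by which the program terminates with probability at least $1/2$, and that time bounds $U$. Because the threshold strictly decreases with $n$, Markov's inequality shows that $U$ drops with probability greater than $2^{-U-1}$, whatever the transition probabilities are. Soundness follows by comparing $\lim q_n$ with $V/r$, using one induction on $U$.

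***Quantitative Termination.*** The same variant, paired with the supermartingale $q_n+2^{-n}$, proves the lower-bound rule of [8] complete. We also treat the upper-bound rule. It is complete for bounds that hold under every scheduler. For bounds on the infimum over schedulers it needs a small correction (Remark 4.2).

***Other Related Work.*** The construction in [8] adapts that of Mertens, Samuel-Cahn and Zamir [11], and we keep their idea of summing bounded supermartingales along a sparse sequence. Recent certificates for $\omega$-regular properties [1] and average costs [6] build on Theorem 1.1.

Two later completeness proofs concern Markov processes on general state spaces, without nondeterminism. Labbadi et al. [7] use petite sets and Egorov's theorem. Kordabad et al. [5] build the variant from layers of states and the supermartingale from the probabilities of leaving those layers. The sublevel sets of our variant are also layers, but we never need the probability of leaving one. Subbaraman and Teel [16] prove a related converse Lyapunov theorem for recurrence of stochastic difference inclusions.

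Several of our ingredients are classical:

- Lemma 2.1 is textbook dynamic programming [13].
- Using the set where a supermartingale is finite as an invariant is standard [12].
- Lemma 3.1 combines the estimate behind McIver and Morgan's variant rule [9] with a comparison argument in the style of Khas'minskii [4].
- The strict decrease established in Section 3.3 is of the kind required of the antitone ranking functions of Kenyon-Roberts and Ong [3].

***Contributions.***

1. We prove Theorem 1.1 from three short lemmas (2.1, 3.1 and 3.2). Beyond elementary probability, the only result we import is that decidable relations are definable in arithmetic.
2. We derive the corresponding theorems for the rule of McIver et al. [10] and for the lower-bound rule from the same three lemmas. In [8], each needs a substantial further argument.

The rules and their completeness theorems are due to the authors cited. Our contribution is the proofs.

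## 2 Probabilistic Programs

### 2.1 Syntax and Semantics

Fix a probabilistic control flow graph $\mathcal G$ as in [8, Definition 2.1]. A *state* consists of one of finitely many locations and a vector of rationals. There is an initial state $\sigma_0$ and a terminal state $\bot$. A state is either *probabilistic* or a *choice state*; the latter term covers both the assignment states and the nondeterministic states of [8].

We use only the following features of the model.

- Every state has a finite, nonempty set of successors.
- At a probabilistic state $\sigma$, the successors $\tau$ have positive rational probabilities $P(\sigma,\tau)$ that sum to 1.
- The kind of a state, its successors and their probabilities are computable from the state.

Execution stops at $\bot$, which we model by making $\bot$ its own only successor. An *inductive invariant* is a set of states closed under successors.

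### 2.2 The Termination Problem

A *scheduler* $\mathfrak s$ selects a successor for each finite path that ends in a choice state. It determines a random run $X_0=\sigma_0,X_1,\dots$, with law $\mathbb P_{\mathfrak s}$ and expectation $\mathbb E_{\mathfrak s}$. Write $\Diamond\bot$ for the event that the run reaches $\bot$. The *termination probability* is

$$\Pr\nolimits_{\rm term}(\mathcal G)=\inf_{\mathfrak s}\mathbb P_{\mathfrak s}[\Diamond\bot],$$

and $\mathcal G$ is AST if this equals 1.

### 2.3 Survival Functions

For a function $f$ from states to $[0,\infty]$, define

$$Tf(\sigma)=\begin{cases}\sum_\tau P(\sigma,\tau)f(\tau)&\text{if $\sigma$ is probabilistic,}\\ \max_\tau f(\tau)&\text{if $\sigma$ is a choice state,}\end{cases}$$

where $\tau$ ranges over the successors of $\sigma$. The definition also applies to functions defined only on an inductive invariant. We call $f$ a *supermartingale* if $Tf\le f$.

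The operator $T$ is monotone, subadditive and positively homogeneous, and it fixes constants. Since branching is finite, it commutes with pointwise limits. Hence $T(\sum_j f_j)\le\sum_j Tf_j$, and a countable sum of supermartingales is a supermartingale.

Define the *survival functions* by

$$q_0(\sigma)=\begin{cases}0&\sigma=\bot,\\1&\sigma\ne\bot,\end{cases}\qquad\qquad q_{n+1}=Tq_n .$$

We have $q_1\le q_0$, so monotonicity gives $q_{n+1}\le q_n$ for all $n$. Thus **each $q_n$ is a supermartingale**, and the limit $q=\lim_n q_n$ satisfies $Tq=q$.

**Lemma 2.1.** $q(\sigma_0)=1-\Pr_{\rm term}(\mathcal G)$.

*Proof.* For bounded $f\ge0$, conditioning on $X_0,\dots,X_k$ gives

$$\mathbb E_{\mathfrak s}f(X_{k+1})\le\mathbb E_{\mathfrak s}Tf(X_k),\tag{1}$$

with equality if at time $k$ the scheduler selects a successor that maximizes $f$. So every scheduler satisfies
$$\mathbb P_{\mathfrak s}[X_n\ne\bot]=\mathbb E_{\mathfrak s}q_0(X_n)\le q_n(\sigma_0).$$
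Since $Tq=q$, a scheduler that always maximizes $q$ satisfies
$$\mathbb P_{\mathfrak s}[X_n\neq\bot]\ge\mathbb E_{\mathfrak s}q(X_n)=q(\sigma_0).$$
Let $n\to\infty$ in both inequalities. ∎

### 2.4 Assertion Language

Assertions are first-order formulas over $(\mathbb Q,+,\times,<)$. Every decidable relation on the rationals is definable by an assertion. This is because decidable relations are definable in the arithmetic of $\mathbb N$ [15], and $\mathbb N$ is definable in $\mathbb Q$ [14]. Note that $q_n(\sigma)$ is a rational number computable from $n$ and $\sigma$.

As in [8], real values are represented by Dedekind cuts. A function $f$ is *definable* if the relation $c<f(\sigma)$, for rational $c$, is definable, and likewise for a single real number.

For definable certificates, the premises of the rules below are sentences of arithmetic. For example, $f(\sigma)\ge\sum_i P(\sigma,\tau_i)f(\tau_i)$ says that $\sum_iP(\sigma,\tau_i)c_i<f(\sigma)$ for all rationals $c_i<f(\tau_i)$. The real parameter $r$ in Rule 3.1 can be restricted to integers. To prove relative completeness, it therefore suffices to exhibit definable certificates.

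## 3 Almost-Sure Termination

### 3.1 Two Lemmas on Variants

Let $U$ take values in $\mathbb N\cup\{\infty\}$ and let $\epsilon>0$. We say that $U$ *$\epsilon$-decreases at $\sigma$* if the successors $\tau$ with $U(\tau)<U(\sigma)$

- have total probability greater than $\epsilon$, when $\sigma$ is probabilistic;
- are all the successors, when $\sigma$ is a choice state.

The first lemma turns a variant into a bound on $q$.

**Lemma 3.1 (Comparison).** *Let $\mathsf{Inv}$ be an inductive invariant, $S:\mathsf{Inv}\to[0,\infty)$ a supermartingale, $U:\mathsf{Inv}\to\mathbb N$, $H\in\mathbb N$ and $\epsilon>0$. Suppose that at every non-terminal $\sigma\in\mathsf{Inv}$ with $S(\sigma)<1$, we have $U(\sigma)\le H$ and $U$ $\epsilon$-decreases. Then $q\le S$ on $\mathsf{Inv}$.*

*Proof.* We may assume $\epsilon<1$. On $\mathsf{Inv}$, let $f=\max(q-S,0)$ and $M=\sup f\le1$. From $q\le f+S$ we get $q=Tq\le Tf+S$, and hence $f\le Tf$. A state with $f(\sigma)>0$ is non-terminal and has $S(\sigma)<1$, so the hypothesis applies to it.

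We show by induction on $k=U(\sigma)$ that
$$f(\sigma)\le M-\epsilon^{k}M.$$
This is clear if $f(\sigma)=0$. Otherwise $U$ $\epsilon$-decreases at $\sigma$, so $k\ge1$. The successors with smaller $U$ have $f\le M-\epsilon^{k-1}M$ by induction, and all others have $f\le M$. For either kind of state, it follows that $f(\sigma)\le Tf(\sigma)\le M-\epsilon^kM$.

Since $U\le H$ wherever $f>0$, taking the supremum gives $M\le M-\epsilon^HM$. Thus $M=0$. ∎

The second lemma turns a bound on $q_n$ into a variant. For $0<\delta<1$, let $\theta_k=1-\delta+\delta2^{-k}$. These thresholds decrease strictly from $1$ towards $1-\delta$. Define

$$U_\delta(\sigma)=\min\{k\in\mathbb N: q_k(\sigma)<\theta_k\},\qquad\min\emptyset=\infty .$$

As $\theta_0=1$, the function $U_\delta$ vanishes exactly at $\bot$.

**Lemma 3.2 (Threshold variant).** *If $\sigma\neq\bot$ and $q_n(\sigma)\le1-\delta$, then $U_\delta(\sigma)\le n$ and $U_\delta$ $(\delta2^{-n})$-decreases at $\sigma$.*

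*Proof.* Let $k=U_\delta(\sigma)$. Since $1-\delta<\theta_n$, we have $1\le k\le n$. By the definition of $U_\delta$,

$$Tq_{k-1}(\sigma)=q_k(\sigma)<\theta_k,\qquad\text{while}\qquad q_{k-1}(\tau)\ge\theta_{k-1}>\theta_k\ \text{ whenever }U_\delta(\tau)\ge k .$$

At a choice state $T$ is a maximum, so no successor has $U_\delta\ge k$. At a probabilistic state, let $a$ be the probability of the successors with $U_\delta<k$. Then $(1-a)\theta_{k-1}<\theta_k$, so
$$a\ \ge\ a\theta_{k-1}\ >\ \theta_{k-1}-\theta_k\ =\ \delta2^{-k}\ \ge\ \delta2^{-n}.\qquad∎$$

### 3.2 The Martingale Rule

> **Proof Rule 3.1: Martingale rule for AST** [8, Rule 3.2].
> The program $\mathcal G$ is AST if there are
> 1. an inductive invariant $\mathsf{Inv}\ni\sigma_0$;
> 2. a supermartingale $V:\mathsf{Inv}\to[0,\infty)$ that is zero at $\bot$ and positive elsewhere;
> 3. a variant $U:\mathsf{Inv}\to\mathbb N$ that is zero at $\bot$;
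> 4. for each $r>0$, numbers $H_r\in\mathbb N$ and $\epsilon_r>0$ such that at every non-terminal $\sigma\in\mathsf{Inv}$ with $V(\sigma)\le r$, we have $U(\sigma)\le H_r$ and $U$ $\epsilon_r$-decreases.

Every state of $\mathsf{Inv}$ lies in some sublevel set of $V$. So item 4 includes the requirement, listed separately in [8], that $U$ drop along every transition from a non-terminal choice state.

**Lemma 3.3 (Soundness).** *Rule 3.1 is sound.*

*Proof.* For each $r>0$, Lemma 3.1 with $S=V/r$ gives $q(\sigma_0)\le V(\sigma_0)/r$. Hence $q(\sigma_0)=0$, and $\mathcal G$ is AST by Lemma 2.1. ∎

**Lemma 3.4 (Completeness).** *Rule 3.1 is relatively complete.*

*Proof.* Let $\mathcal G$ be AST. By Lemma 2.1, for each $j\in\mathbb N$ there is a least $n_j$ with $q_{n_j}(\sigma_0)\le2^{-j}$. Note that $0=n_0\le n_1\le\cdots$. Put

$$V=\sum_{j\ge0}q_{n_j},\qquad \mathsf{Inv}=\{\sigma:V(\sigma)<\infty\},\qquad U=U_{1/2}.$$

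*The supermartingale.* As a sum of supermartingales, $V$ is a supermartingale. It vanishes at $\bot$, and it is positive elsewhere because $V\ge q_0$.

*The invariant.* We have $V(\sigma_0)\le2$. If $V(\sigma)$ is finite, then so is $TV(\sigma)$, and therefore $V$ is finite at every successor of $\sigma$.

*The variant.* For $r>0$, let $H_r=n_{\lceil2r\rceil}$. At least $2r$ terms of the series for $V$ are at least $q_{H_r}$, so

$$V(\sigma)\le r\quad\Longrightarrow\quad q_{H_r}(\sigma)\le\tfrac12.\tag{2}$$

Lemma 3.2 now gives item 4 with $\epsilon_r=2^{-H_r-1}$. In particular, $U$ is finite on $\mathsf{Inv}$.

*Definability.* The map $j\mapsto n_j$ is computable by search, and the relation $U(\sigma)=k$ is decidable. The relation $c<V(\sigma)$ is $\exists m\in\mathbb N.\ c<\sum_{j\le m}q_{n_j}(\sigma)$, which is one quantifier over a decidable relation. Finally, $\mathsf{Inv}$ is defined by $\exists c.\ \neg(c<V(\sigma))$. ∎

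This completes the proof of Theorem 1.1.

**Example 3.5 (Why the threshold moves).** The variant used in [8] is the worst-case length of a shortest terminating path. In our notation it is $\min\{n:q_n<1\}$, and it need not be compatible with our $V$.

Consider a program that draws an unbounded integer $k\ge4$ by tossing coins and then enters a state $s_k$. From $s_k$ it moves to $\bot$ with probability $1/k$, and otherwise to a state $t$ whose only successor is $\bot$. Since $q_2(s_k)=0$ and only finitely many $n_j$ are below 2, all the $s_k$ lie in one sublevel set of $V$.

The shortest-path variant equals 1 at both $s_k$ and $t$, so at $s_k$ it drops only with probability $1/k$. In contrast, $U_{1/2}(s_k)=2$ and $U_{1/2}(t)=1$, so $U_{1/2}$ drops with probability 1.

### 3.3 The Supermartingale-Variant Rule

McIver et al. use one function in both roles.

> **Proof Rule 3.2: Supermartingale-variant rule** [10], as presented in [8, Rule 3.3].
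> The program $\mathcal G$ is AST if there are
> 1. an inductive invariant $\mathsf{Inv}\ni\sigma_0$;
> 2. a supermartingale $W:\mathsf{Inv}\to[0,\infty)$ that is zero at $\bot$ and positive elsewhere;
> 3. non-increasing functions $p:(0,\infty)\to(0,1]$ and $d:(0,\infty)\to(0,\infty)$
>
> with the following property at every non-terminal $\sigma\in\mathsf{Inv}$, where $w=W(\sigma)$. The successors with $W\le w-d(w)$ have probability at least $p(w)$ if $\sigma$ is probabilistic, and are all the successors otherwise.

**Theorem 3.6** ([10] for soundness, [8] for completeness). *Rule 3.2 is sound and relatively complete.*

*Proof.* For soundness, fix $r>0$ and apply Lemma 3.1 with
$$S=W/r,\qquad U=\lceil W/d(r)\rceil,\qquad H=\lceil r/d(r)\rceil,\qquad\epsilon=p(r)/2.$$
Its hypothesis holds because $d(w)\ge d(r)$ and $p(w)\ge p(r)$ for $0<w<r$. Thus $q(\sigma_0)\le W(\sigma_0)/r$ for all $r$, and $q(\sigma_0)=0$.

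For completeness, take $V$, $\mathsf{Inv}$ and $H_r$ from the proof of Lemma 3.4, and put

$$W=V+\sum_{n\ge0}2^{-n}q_n,\qquad d(w)=2^{-H_w-2},\qquad p(w)=\frac{d(w)}{\lceil2w\rceil}.$$

Items 1–3 are immediate. Let $\sigma\in\mathsf{Inv}$ be non-terminal, and write $w=W(\sigma)$, $H=H_w$ and $d=d(w)$. Using $TV\le V$, telescoping, and (2), we obtain

$$w-TW(\sigma)\ \ge\ \sum_{n\ge0}2^{-n}\bigl(q_n(\sigma)-q_{n+1}(\sigma)\bigr)\ \ge\ 2^{-H}\bigl(1-q_H(\sigma)\bigr)\ \ge\ 2d .$$

At a choice state, every successor therefore has $W\le w-2d$. At a probabilistic state, let $a$ be the probability of the successors with $W\le w-d$. Then $(1-a)(w-d)\le w-2d$, which gives $a\ge d/w\ge p(w)$.

The function $W$ is definable through its partial sums, as $V$ was. The values $d(w)$ and $p(w)$ are rationals computable from the integer $\lceil2w\rceil$. ∎

## 4 Quantitative Termination

In this section, $p\in(0,1)$ is a definable real number, possibly irrational. Upper bounds need only the usual least-fixed-point argument (see, e.g., [17]).

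> **Proof Rule 4.1: Upper bounds** (premises as in [8, Rule 4.1]).
> Every scheduler satisfies $\mathbb P_{\mathfrak s}[\Diamond\bot]\le p$ if there are an inductive invariant $\mathsf{Inv}\ni\sigma_0$ and a supermartingale $S:\mathsf{Inv}\to[0,\infty)$ such that $S(\sigma_0)\le p$, and $S(\bot)\ge1$ if $\bot\in\mathsf{Inv}$.

**Lemma 4.1.** *Rule 4.1 is sound and relatively complete.*

*Proof.* The functions $a_n=T^n(1-q_0)$ increase to a limit $a\le1$ with $Ta=a$. By (1), $\mathbb P_{\mathfrak s}[X_n=\bot]\le a_n(\sigma_0)$, with equality for a scheduler that maximizes $a_{n-k-1}$ at each time $k<n$. Hence $a(\sigma_0)=\sup_{\mathfrak s}\mathbb P_{\mathfrak s}[\Diamond\bot]$.

Any $S$ as in the rule satisfies $S\ge a_0$ on $\mathsf{Inv}$, so $S\ge T^nS\ge a_n$ for all $n$. This proves soundness. For completeness, take $S=a$ on the set of all states. Its cut is defined by $\exists n\in\mathbb N.\ c<a_n(\sigma)$. ∎

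**Remark 4.2.** In [8], the conclusion of this rule is written $\Pr_{\rm term}(\mathcal G)\le p$. For that conclusion the rule is sound but incomplete. If $\sigma_0$ chooses between $\bot$ and an infinite loop, then $\Pr_{\rm term}(\mathcal G)=0$, yet the premises force $S(\sigma_0)\ge1$.

To repair it, ask for $T'S\le S$, where $T'$ is $T$ with $\min$ in place of $\max$. Then $T'^{\,n}(1-q_0)=1-q_n$. As above, every certificate dominates $1-q$, and $1-q$ is itself a definable fixed point of $T'$. By Lemma 2.1, the modified rule is sound and relatively complete for $\Pr_{\rm term}(\mathcal G)\le p$.

### 4.1 Lower Bounds

The following definition collects the premises of [8, Rule 4.2], which is based on the stochastic invariant indicators of Chatterjee et al. [2]. The bound on $S(\sigma)$ has the direction required by the definition of an indicator.

**Definition 4.3.** Let $\mathsf{Inv}$ be an inductive invariant containing $\sigma$. A *$b$-certificate at $\sigma$ over $\mathsf{Inv}$* consists of

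1. a supermartingale $S:\mathsf{Inv}\to[0,\infty)$ with $S(\sigma)\le b$;
2. a number $\epsilon>0$;
3. a bounded $U:\mathsf{Inv}\to\mathbb N$ that vanishes at $\bot$ and wherever $S\ge1$, and $\epsilon$-decreases at all other states of $\mathsf{Inv}$.

**Lemma 4.4.** *If a $b$-certificate at $\sigma$ exists, then $q(\sigma)\le b$. If $q(\sigma)<b$, then one exists over every inductive invariant containing $\sigma$, and its components are definable uniformly from $\sigma$ and the cut of $b$.*

*Proof.* The first claim follows from Lemma 3.1. For the second, let $n\ge1$ be least with $q_n(\sigma)+2^{-n}<b$, and put $\delta=2^{-n}$. Take $S=q_n+\delta$. Let $U$ equal $U_\delta$ where $S<1$, and $0$ elsewhere.

At a non-terminal state with $S<1$ we have $q_n<1-\delta$. By Lemma 3.2, $U_\delta$ is at most $n$ there and $4^{-n}$-decreases. The same holds for $U$, since $U$ agrees with $U_\delta$ at that state and $U\le U_\delta$ everywhere.

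The number $n$ is definable from $\sigma$ and the cut of $b$, and everything else is computable from $n$. ∎

> **Proof Rule 4.2: Lower bounds** [8, Rule 4.3].
> We have $\Pr_{\rm term}(\mathcal G)\ge1-p$ if, for every integer $m\ge1$, there is a $(p+1/m)$-certificate at $\sigma_0$.

**Lemma 4.5.** *Rule 4.2 is sound and relatively complete.*

*Proof.* By Lemma 2.1, the conclusion says that $q(\sigma_0)\le p$. Both directions follow from Lemma 4.4 with $b=p+1/m$. For completeness, take the set of all states as the invariant. ∎

### 4.2 Back to Qualitative Termination

> **Proof Rule 4.3: Indicators for AST** [8, Rule 4.4].
> The program $\mathcal G$ is AST if there are an inductive invariant $\mathsf{Inv}\ni\sigma_0$ and, for each $\sigma\in\mathsf{Inv}$, a $p$-certificate at $\sigma$ over $\mathsf{Inv}$.

**Lemma 4.6.** *Rule 4.3 is sound and relatively complete.*

*Proof.* Given the certificates, Lemma 4.4 and $q(\bot)=0$ yield $q\le p\,q_0$ on $\mathsf{Inv}$. Applying $T^n$ gives $q\le p\,q_n$ there. In the limit $q\le p\,q$, so $q(\sigma_0)=0$.

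Conversely, let $\mathcal G$ be AST and take $\mathsf{Inv}=\{q=0\}$. This set contains $\sigma_0$, is inductive because $Tq=q$, and is defined by $\forall c>0\ \exists n\in\mathbb N.\ q_n(\sigma)<c$. Lemma 4.4 supplies the certificates. ∎

## 5 Discussion: Comparing the Proofs

The table shows what replaces each part of the original argument.

| Step | In [8] | Here |
|---|---|---|
| Uniformity over schedulers | Unrolling lemma, by compactness of a tree of partial schedulers | One greedy scheduler |
| Soundness | Partition of runs, a zero-one law, Doob's convergence theorem | One induction on $U$ |
| Supermartingale | Enumeration of states, escape probabilities, a limit lemma, a diagonal sequence | $\sum_j q_{n_j}$, with $n_j$ chosen at $\sigma_0$ |
| Compatibility of $U$ and $V$ | Finite sublevel sets | Markov's inequality |
| Definability | Cuts for the escape probabilities, then the diagonal sequence, then $V$ | A series of computable rationals |
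| Rule of McIver et al. | Logarithm, AM–GM, an infinite sequence of perturbations | Add $\sum_n2^{-n}q_n$ |
| Lower bounds | A finite-state theorem proved by splicing schedulers | $q_n+2^{-n}$ |

The construction in [8] has one by-product that ours lacks: its sublevel sets are finite, whereas ours can be infinite, as in Example 3.5. None of the rules asks for finiteness. It served to produce the bounds $H_r$ and $\epsilon_r$, which Lemma 3.2 gives explicitly.
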